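# Coarsening Nonlinear Causal Models with Unknown Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal graph over clusters of variables is useful only if the clusters can be found. Existing identifiability results that learn the clusters from observational data assume linear mechanisms, while those for nonlinear mechanisms assume that the clusters are given. This paper removes both assumptions for additive noise models. The second and third derivatives of a log-density define a commutative product on $\mathbb R^d$. For analytic densities, a set of variables equals a function of the others plus independent noise exactly when it spans a subalgebra. This yields a Jordan–Hölder theorem for causal coarsenings. Under an explicit, generic condition on the noise, the distribution determines the finest clusters, their directed acyclic graph (DAG) and their mechanisms. The mechanisms are arbitrary analytic functions, clusters may contain feedback and hidden confounders, and faithfulness is not needed. Given the derivatives, the model is found in $O(d^5)$ operations for any cluster sizes. Linear mechanisms correspond to ideals, which shows that every distribution with a nonsingular covariance matrix has a unique finest partition supporting a linear model.

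## 1 Introduction

Causal abstraction replaces a large system by a DAG over groups of variables. Once that DAG is known, cluster-level effects can be identified by standard methods [1]. The prior question is whether the data determine the groups.

Madaleno, Pereira and Markham [13] answer it for linear non-Gaussian (LiNG) models with cycles. The strongly connected components (SCCs) form the finest partition with an acyclic quotient, which they call the *floor*, and independent component analysis (ICA) recovers it. Their argument estimates a variable-level model and then coarsens it. It therefore needs linear equations, independent scalar noises and at most one Gaussian noise.

This paper constructs the floor directly from the distribution and allows nonlinear mechanisms. There are two obstacles. Two models of one distribution may use overlapping clusters, so results for a fixed partition do not apply. There are also $2^d$ candidate clusters and no demixing matrix from which to read them. Both obstacles are removed by the product
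$$u*w=(\nabla^2\log p)^{-1}\,\nabla^3\log p\,(u,w,\cdot).$$

**Contributions.**

- **Clusters are subalgebras (Theorem 1).** Additive noise is equivalent to closure under $*$.
- **The floor of a distribution (Theorems 2 and 3).** The finest model is unique if and only if none of its clusters can be reversed. A curvature condition on the noise rules out reversal for all mechanisms at once.
- **Polynomial time (Theorem 4).** A closure computation replaces the search over subsets.
- **The linear case (Theorem 5).** The partitions supporting a linear model are exactly the DAG-coarsenings of one directed graph. Only a nonsingular covariance matrix is assumed.

§2 discusses earlier work, §3 fixes the model, §4 states the results and §5 describes their limits. Complete proofs are in Appendix A.

## 2 Related Work

**Linear models with learned clusters.** Lacerda et al. [12] describe the equivalence class of a cyclic LiNG model. Invariance of its condensation is proved in [13, 19]. Oh, Han and Park [15] determine the structural sample cost of recovering the condensation, with a search exponential in the SCC size. GroupLiNGAM [11] allows dependent noise within clusters, but uses a faithfulness assumption and an exponential search. Dai et al. [4] characterize variable-level equivalence in LiNG models with cycles and latent variables. Hoyer et al. [9] treat linear acyclic models with several Gaussian noises.

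**Nonlinear additive noise models** were introduced in [10] and extended to DAGs over scalar variables in [16]. Zhang and Hyvärinen [22] classified the reversible bivariate cases, so the scalar exceptions in Proposition 1(a) are theirs. Entner and Hoyer [5] study linear models over known groups, and Göbler, Windisch and Drton [7] study nonlinear ones. Rajpal et al. [17] infer clusters and graph jointly by variational inference under Gaussian noise. I know of no earlier identifiability theorem for nonlinear mechanisms with an unknown partition.

**Derivatives of the log-density** are used to find single leaves in [14, 18]. Hessian methods also underlie uniqueness results for independent subspace analysis [8, 21], which are the closest antecedents of Theorem 5.

The local calculus behind Theorem 1 parallels the theory of *cuts* in exponential families [2, 3], where it is applied to a convex cumulant function. The curvature in §4.3 is the Hessian curvature of Shima [20], up to normalization.

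## 3 Background

### 3.1 Coarsenings

Let $V=\{1,\dots,d\}$. A partition of $V$ is a *DAG-coarsening* of a directed graph on $V$ if the quotient graph is acyclic. The finest one is the SCC partition [13, Proposition 1], whose quotient is the *condensation*. For $C\subseteq V$, the coordinate subspace spanned by $\{e_a:a\in C\}$ is written $\mathbb R^C$.

### 3.2 Additive noise models over clusters

A density is *regular* if it is positive, real-analytic and tends to zero at infinity. Examples are Student densities, finite Gaussian mixtures and any law convolved with a nondegenerate Gaussian. Except in §4.5, $X$ has a regular density $p$. Write $\ell=\log p$, $H=\nabla^2\ell$ and $T=\nabla^3\ell$.

**Definition 1 (sink).** A set $C\subseteq V$ is a *sink* of $X$ if $X_C-F(X_{V\setminus C})$ is independent of $X_{V\setminus C}$ for some measurable $F$. It is a *linear sink* if $F$ can be taken affine. A *minimal sink* is an inclusion-minimal nonempty sink. The vector $X$ is *irreducible* if $V$ is its only nonempty sink.

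**Definition 2 (additive model).** An *additive model* of $X$ is an ordered partition $(\pi_1,\dots,\pi_k)$ in which each $\pi_i$ is a sink of $X_{\pi_1\cup\dots\cup\pi_i}$. Equivalently,
$$X_{\pi_i}=F_i(X_{\pi_1},\dots,X_{\pi_{i-1}})+N_i,\qquad N_1,\dots,N_k\text{ independent}.\tag{1}$$
The model is *finest* if every $N_i$ is irreducible, and *linear* if every $F_i$ is affine.

By Lemma 1, each $F_i$ is automatically analytic and each $N_i$ has a regular density. Conversely, analytic mechanisms and regular noises give a regular $p$, because the triangular map $X\mapsto N$ is an analytic homeomorphism with Jacobian one.

The *parents* of $\pi_i$ are the variables on which $F_i$ depends. The *cluster DAG* has an edge $\pi_j\to\pi_i$ when $\pi_j$ contains a parent of $\pi_i$. A union of clusters is *ancestral* if it contains all their parents. Two models count as the same if their clusters agree and their mechanisms agree up to additive constants.

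The coordinates of $N_i$ may depend on each other arbitrarily. This allows hidden confounders within a cluster. It also allows linear feedback, since $X_\pi=BX_\pi+f(X_{\rm pa})+\varepsilon_\pi$ takes the form (1) after multiplication by $(I-B)^{-1}$.

## 4 Coarsening a Distribution

### 4.1 The algebra of a density

The matrix $H$ is invertible almost everywhere (Lemma 1). At such points define
$$u*w=H^{-1}T(u,w,\cdot),\qquad \Gamma^j_{ab}=(e_a*e_b)_j .$$

**Theorem 1 (Sinks are subalgebras).** *Let $p$ be regular and $C\subseteq V$.*

1. *$C$ is a sink if and only if $\Gamma^j_{ab}\equiv0$ for all $a,b\in C$ and $j\notin C$.*
2. *$C$ is a linear sink if and only if $\Gamma^j_{ab}\equiv0$ for all $a\in C$, $b\in V$ and $j\notin C$.*

*In particular, every intersection of sinks is a sink.*

*Proof sketch.* The conditions say that $-H_{CC}^{-1}H_{C,V\setminus C}$ is locally independent of $x_C$, respectively locally constant. This matrix is then the Jacobian of the mechanism, and analytic continuation makes the representation global. See Appendix A.2. ∎

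The numbers $\Gamma^j_{ab}/2$ are the Christoffel symbols of the possibly indefinite metric $H$. Part 1 thus says that $C$ has additive noise exactly when the translates of $\mathbb R^C$ are totally geodesic.

**Example 1.** Let $X_2=X_1^2+N$ with $X_1,N$ independent standard Gaussians. Then $e_2*e_2\equiv0$, so $\{2\}$ is a sink. At the origin, $e_1*e_1=-2e_2$ and $e_2*e_1=-2e_1$. Hence $\{1\}$ is not a sink and $\{2\}$ is not a linear sink.

### 4.2 The floor

**Definition 3 (reversible cluster).** A cluster $C$ of a model is *reversible* if there is an ancestral set $A\supseteq C$, containing no child of $C$, such that some sink of $X_A$ is disjoint from $C$ and contains a parent of $C$.

**Theorem 2 (Jordan–Hölder theorem for coarsenings).** *Let $p$ be regular.*

1. *Every additive model can be refined to a finest one, and its cluster DAG is the quotient of the refined DAG. In particular, a finest model exists.*
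2. *A finest model is the only finest model if and only if none of its clusters is reversible.*

*Proof sketch.* By Theorem 1, distinct minimal sinks are disjoint. In the absence of reversal they can be removed in either order, and induction gives uniqueness. See Appendix A.3. ∎

When the finest model is unique, call it the *floor* of $p$. Every additive model of $p$, with any partition and any measurable mechanisms, is then a DAG-coarsening of the floor. Some hypothesis is needed even for the partition to be unique.

**Example 2.** Let
$$p(a,b,c)\propto\exp\{-\tfrac12(a^2+b^2+c^2)+\beta(a)\,bc\},\qquad \beta=\tfrac12\tanh .$$
Then $\{c\}$ is a sink, and the remaining marginal is proportional to $\exp\{-a^2/2-(1-\beta(a)^2)b^2/2\}$. This marginal is irreducible: the variance of $b$ given $a$ varies with $a$, and the law of $a$ given $b$ is Gaussian only at $b=0$. By symmetry, $\{a,b\}\to\{c\}$ and $\{a,c\}\to\{b\}$ are both finest models.

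### 4.3 Identifiability via curvature

Define
$$Q(u,u';w,w')=\nabla^4\ell(u,u',w,w')-H(u*u',\,w*w').$$
This is a symmetric bilinear form on symmetric matrices, through $Q(S,S')=\sum Q(e_a,e_b;e_i,e_j)S_{ab}S'_{ij}$. The form $\langle S,S'\rangle=\operatorname{tr}(HSHS')$ is nondegenerate wherever $H$ is invertible. The *curvature operator* $\mathcal K_\ell$ is defined there by
$$\langle\mathcal K_\ell S,S'\rangle=Q(S,S').$$
The same definitions apply to the log-density $\nu$ of a noise vector. In dimension one, $\mathcal K_\nu=(\nu'''/\nu'')'/\nu''$.

**Definition 4 (rigid and full noise).** Let $\nu$ be a regular log-density on $\mathbb R^m$. Consider only points $r$ at which its Hessian is invertible.

- $\nu$ is *flexible* if there are a nonzero real polynomial $\chi$ and a nonempty open set such that, at each $r$ in that set, $\chi(\mathcal K_\nu(r))(ww^\top)=0$ for some $w\ne0$. Otherwise $\nu$ is *rigid*.
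- $\nu$ is *full* if, for every $w\neq0$, the values of $w*w$ as $r$ varies lie in no affine hyperplane.

**Theorem 3 (Identifiability of the floor).** *Consider a finest additive model of a regular density. Suppose every cluster that has a parent satisfies one of the following.*

- **(R)** *Its noise is rigid.*
- **(G)** *It is a single variable with Gaussian noise, and there is no line along which its mechanism is affine and nonconstant.*

*If (G) is used, suppose also that all mechanisms and noise log-densities have at most polynomial growth. Then the model is the floor. In particular, the distribution determines its partition, its cluster DAG and its mechanisms up to constants.*

Under (R), nothing is required of the mechanism. Every bounded mechanism meets the requirement in (G).

*Proof sketch.* The curvature operator of $X$ restricts to that of the noise on every sink. Two interacting sinks must therefore share curvature eigenvalues. Their residuals can be varied separately, so the shared eigenvalues are constant, contrary to rigidity. In the Gaussian case, reversal leads to a heat equation. See Appendix A.4. ∎

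**Proposition 1 (Rigid noise is typical).**

*(a) A regular scalar noise is rigid and full unless it is an affine image of a Gaussian variable, the logarithm of a gamma variable, or the logit of a beta variable.*

*(b) If $\mathcal K_\nu$ has disjoint spectra at two points, then $\nu$ is rigid.*

*(c) Invertible linear maps and independent concatenation preserve rigidity.*

*(d) Fix $2m$ distinct points of $\mathbb R^m$. For Lebesgue-almost every choice of derivatives of orders two to four at these points, every regular log-density with those derivatives is rigid and full.*

These results extend condensation identifiability to nonlinear and confounded systems. Consider a structural causal model (SCM) with ordered clusters and equations
$$X_i=\sum_{j\in\pi\setminus\{i\}}B_{ij}X_j+f_i(X_{\text{clusters before }\pi})+\varepsilon_i,\qquad i\in\pi,\tag{2}$$
where each $f_i$ is analytic and each $I-B_{\pi\pi}$ is invertible. Let $\varepsilon$ consist of independent *blocks*; a block with several coordinates represents hidden confounding. Form $G^+$ from the graph of (2) by adding both arrows between any two variables in the same block.

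**Corollary 1 (Nonlinear condensation identifiability).** *Suppose the clusters in (2) are the SCCs of $G^+$, and every noise block is regular, rigid and full. Then the condensation of $G^+$ is the cluster DAG of the floor, and is therefore determined by the observational distribution.*

For example, independent Student noises identify every loop and every edge between loops, whatever the functions $f_i$. Proposition 1 and Corollary 1 are proved in Appendix A.5.

### 4.4 Learning the floor

By Theorem 1, the sinks are the solutions of a system of Horn clauses, so forward chaining [6] finds the smallest sink containing a given variable. Write $p_A$ for the marginal density of $X_A$.

> **Algorithm 1: Recovery of a finest additive model.**
>
> Draw $x\in\mathbb R^V$ from any distribution with a density, and set $A=V$. While $A\ne\emptyset$:
>
> 1. Compute $H$ and $\Gamma$ for $\log p_A$ at $x_A$.
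> 2. For each $v\in A$, start from $C_v=\{v\}$. Repeatedly add $j$ whenever $\Gamma^j_{ab}\ne0$ for some $a,b\in C_v$.
> 3. Let $C$ be a smallest $C_v$, breaking ties by index.
> 4. Output the cluster $C$ with parents $\{j\in A\setminus C:H_{Cj}\neq0\}$, and set $A\leftarrow A\setminus C$.

**Theorem 4 (Correctness and time complexity).** *Let $p$ be any regular density. For almost every $x$, Algorithm 1 outputs the clusters and parents of a finest additive model, in reverse order. This model is the floor whenever the floor exists. The algorithm uses $O(d^5)$ arithmetic operations and at most $d$ evaluations of the derivative arrays.*

*Given $n$ independent samples, a version using kernel estimates takes $O(nd^4+d^5)$ operations and returns the same output with probability tending to one.*

The proof is in Appendix A.6.

### 4.5 Linear mechanisms

In the linear case, smoothing removes all regularity assumptions. Let $X$ be any random vector with finite nonsingular covariance $\Sigma$, and let $Z\sim\mathcal N(0,\Sigma)$ be independent of $X$. Compute $\Gamma$ from the density of $X+Z$. Let $\mathcal G(X)$ have an edge $a\to j$, for $a\ne j$, when $\Gamma^j_{ab}\not\equiv0$ for some $b$.

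**Theorem 5 (Every distribution has a linear floor).** *An ordered partition is a linear model of $X$ if and only if no edge of $\mathcal G(X)$ points from a later cluster to an earlier one. Hence the partitions supporting a linear model are exactly the DAG-coarsenings of $\mathcal G(X)$, and its SCC partition is the unique finest one.*

*If $X$ follows a LiNG model with graph $G$ and at most one Gaussian noise, then $\mathcal G(X)$ and $G$ have the same reachability relation.*

The proof is in Appendix A.7. The theorem permits discrete variables, arbitrary dependence within clusters and any number of Gaussian components. It determines the partition and all valid orders. The regression DAG may still depend on the order, as it does for a Gaussian vector.

For almost every point $x$ and direction $w$, the edges $a\to j$ are the nonzero off-diagonal entries $(j,a)$ of the single matrix $H^{-1}\partial_wH$. Given $H$ and $\partial_wH$, the population problem posed by GroupLiNGAM is thus solved in $O(d^3)$ operations, without faithfulness.

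### 4.6 Causal effect identification on the floor

Suppose the floor exists, and let $q_i$ be the density of its noise $N_i$. Whichever additive model generated the data, a hard intervention on a union $S$ of that model's clusters gives
$$p(x_{V\setminus S}\mid \mathrm{do}(x_S))=\prod_{\pi_i\not\subseteq S}q_i\big(x_{\pi_i}-F_i(x_{{\rm pa}(\pi_i)})\big),$$
where the product runs over clusters of the floor. Indeed, by Theorem 2 the generating model refines to the floor, and the conditional density of each of its clusters is the product of those of its parts. All these effects are therefore identified without knowing the partition in advance.

## 5 Discussion

The floor of [13] is defined from a graph and recovered through a variable-level model. The results above attach a floor to the distribution itself. Its clusters are the successive minimal coordinate subalgebras of the product $*$, and they are identifiable and computable when the mechanisms between them are nonlinear.

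**Limitations.** The nonlinear results need analytic densities. Feedback within a cluster that has parents must leave its noise additive, as linear feedback does. Confounded variables are placed in one cluster, so pervasive confounding gives a coarse floor. Theorem 4 bounds computation, while the kernel estimator has the usual poor dependence of sample size on dimension. No experiments are reported.

**Open directions.** (i) General nonlinear feedback with additive inputs gives $h(X_\pi)=F(X_{\rm pa})+N$ with $h$ unknown. It is open whether such clusters also obey a closure rule. (ii) Under sparsity, better score estimators may give polynomial sample bounds for Algorithm 1.

## Appendix A: Additional Proofs

For a set $C$, write $x=(y,z)$ with $y=x_C$ and $z=x_{V\setminus C}$. The proofs repeatedly use the fact that a nonzero analytic function on a connected open set vanishes only on a null set.

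### A.1 Regularity

**Lemma 1.** *Let $p$ be regular.*

*(a) The open set $\Omega$ on which all principal minors of $H$ are nonzero has null complement.*

*(b) Let $\emptyset\ne C\ne V$. Fix $z_0$, put $\nu=\ell(\cdot,z_0)$, and let*
$$E=\{z:\nabla_y\ell(\cdot,z)=\nabla\nu(\cdot-t)\text{ for some }t\}.$$
*If $E$ has positive measure, then everywhere*
$$\ell(y,z)=\xi(z)+\nu(y-F(z)),\tag{3}$$
*where $F$ is analytic and $e^\xi,e^\nu$ are regular densities after normalization.*

*(c) Such a set $C$ is a sink if and only if a representation (3) exists. The mechanism $F$ is unique up to a constant.*

*Proof.* (a) Fix $C\neq\emptyset$ and $z$, and let $\varphi=\ell(\cdot,z)$. Since $\varphi\to-\infty$ at infinity, there is a ball around $0$ on whose boundary $\varphi<\varphi(0)-1$. For all small $\theta$, the function $\varphi(y)-\theta^\top y$ has an interior maximum in this ball. So the image of $\nabla\varphi$ has positive measure, and Sard's theorem gives a point where $\nabla^2\varphi$ is invertible. Thus the analytic function $\det H_{CC}$ is not identically zero.

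(b) For $z\in E$, the maximizers of $\ell(\cdot,z)$ are those of $\nu$ shifted by $t$. They form a nonempty compact set, so $t=F(z)$ is unique. If $r_*$ maximizes $\nu$, then $p(r_*+F(z),z)\ge p(0,z)$. As $p$ vanishes at infinity, $F$ is bounded on bounded subsets of $E$. Taking limits along subsequences shows that $E$ is closed and $F$ is continuous on $E$.

Let $E^*\subseteq E$ consist of the points all of whose neighborhoods meet $E$ in positive measure. It is closed and nonempty. Take $z_1\in E^*$. By the proof of (a), there is $r_0$ with $\nabla^2\nu(r_0)$ invertible. Let $\psi$ be the local analytic inverse of $\nabla\nu$ there, and put $y_1=r_0+F(z_1)$. On a small ball $U$ around $z_1$, the function
$$\widetilde F(z)=y_1-\psi(\nabla_y\ell(y_1,z))$$
is analytic, and it equals $F$ on $E\cap U$ by continuity of $F$.

For each $y$, the analytic function $z\mapsto\nabla_y\ell(y,z)-\nabla\nu(y-\widetilde F(z))$ vanishes on $E\cap U$, hence on $U$. So $U\subseteq E^*$ and $F$ is analytic on $U$. By connectedness, $E^*$ is the whole space.

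Integrating in $y$ gives (3) with $\xi(z)=\ell(F(z),z)-\nu(0)$. This function is analytic and tends to $-\infty$. Fubini's theorem shows that $e^\xi$ and $e^\nu$ are integrable.

(c) If $C$ is a sink, the conditional laws of $X_C$ given almost every $z$ are translates of one law. So $E$ has full measure for a suitable $z_0$, and (b) applies. The converse is immediate from (3). Uniqueness follows from uniqueness of $t$. ∎

### A.2 Proof of Theorem 1

The cases $C=\emptyset$ and $C=V$ are trivial. Otherwise, on $\Omega$ define
$$D=-H_{CC}^{-1}H_{C,V\setminus C},\qquad v_j=(De_j,e_j)\quad(j\notin C).$$
The vectors $v_j$ span the $H$-orthogonal complement of $\mathbb R^C$. Since $H$ is nondegenerate, $e_a*e_b\in\mathbb R^C$ if and only if $T(e_a,e_b,v_j)=0$ for all $j\notin C$.

For $a\in C$, differentiating $H(e_a,v_j)=0$ in $x_b$ gives
$$T(e_a,e_b,v_j)=-(H_{CC}\,\partial_bD)_{aj}.$$
Hence the condition in part 1 says that $\partial_bD=0$ on $\Omega$ for all $b\in C$. The condition in part 2 says the same for all $b\in V$.

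If $C$ is a sink, (3) gives $H_{CC}=\nabla^2\nu$ and $H_{C,V\setminus C}=-\nabla^2\nu\,F'(z)$. Thus $D=F'(z)$. This proves necessity in both parts, and reduces sufficiency in part 2 to sufficiency in part 1.

Suppose then that $\partial_bD=0$ for all $b\in C$. Choose a product of balls $Y\times U\subseteq\Omega$, on which $D=D(z)$. For $z\in U$, the identity
$$H_{C,V\setminus C}(y,z)+H_{CC}(y,z)D(z)=0\tag{4}$$
holds for $y\in Y$, hence for all $y$ by analyticity. Fix $z_0,z\in U$ and put
$$z_t=z_0+t(z-z_0),\qquad \phi_t=\int_0^tD(z_s)(z-z_0)\,ds .$$
By (4), $\nabla_y\ell(y+\phi_t,z_t)$ is constant in $t$ for every $y$. So $U\subseteq E$, and Lemma 1 shows that $C$ is a sink.

Finally, the condition in part 1 is preserved under intersection. ∎

### A.3 Proof of Theorem 2

**Lemma 2.** *Let $C$ be a sink of $X$ with mechanism $F$ and noise $N$.*

*(a) A set $C'\subseteq C$ is a sink of $X$ if and only if it is a sink of $N$. Hence a nonempty sink is minimal exactly when its noise is irreducible.*

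*(b) Suppose $C'$ is disjoint from $C$ and $F$ does not depend on $x_{C'}$. Then $C'$ is a sink of $X$ if and only if it is a sink of $X_{V\setminus C}$.*

*Proof.* A *$C'$-slice* of a density is obtained by fixing all coordinates outside $C'$. By Lemma 1, $C'$ is a sink exactly when all $C'$-slices agree up to translations and positive factors. By (3), and up to these operations, the $C'$-slices of $p$ are those of $e^\nu$ in case (a) and those of $e^\xi$ in case (b). ∎

*Part 1.* Suppose $N_i$ has a nonempty proper sink $C'$. Replace $\pi_i$ by the pair $(\pi_i\setminus C',C')$. The first part has additive noise because a subvector of $N_i$ is independent of the earlier clusters. The second does by Lemma 2(a). Repeating this step ends in a finest model. Starting from the one-cluster model proves existence.

An earlier variable is a parent of $\pi_i$ exactly when the conditional density of $X_{\pi_i}$ depends on it. That density is the product of the conditional densities of the two parts, and it determines both. So the variable is a parent of $\pi_i$ exactly when it is a parent of one of the parts. Thus the old DAG is the quotient of the new one.

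*Part 2.* Let $\mathcal M$ be a finest model without reversible clusters. For an ancestral set $A$, the vector $X_A$ follows the restriction of $\mathcal M$ and has a regular density.

*Claim: the minimal sinks of $X_A$ are the clusters that are childless in $A$.*

Childless clusters are minimal sinks by Lemma 2(a). For the converse, use induction on the number of clusters in $A$. Let $C'$ be a minimal sink and $C$ a childless cluster. If they meet, then $C\cap C'$ is a nonempty sink by Theorem 1, and minimality gives $C'=C$.

If they are disjoint, then $C'$ contains no parent of $C$, because $C$ is not reversible. Lemma 2(b), applied to $C'$ and its subsets, shows that $C'$ is a minimal sink of $X_{A\setminus C}$. By induction it is a cluster that is childless in $A\setminus C$. It is therefore childless in $A$, which proves the claim.

The last cluster of any finest model is a minimal sink of $X$. By the claim it is a childless cluster of $\mathcal M$, and by Lemma 1(c) it has the same mechanism. Its complement is ancestral, so the argument repeats until the two models are seen to agree.

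Conversely, suppose $C$ is reversible, with ancestral set $A$ and sink $C'$. List $A\setminus C'$, then $C'$, then the clusters outside $A$ in their original order. This is an additive model. In any finest refinement, all variables of $C$ precede those of $C'$. That refinement differs from $\mathcal M$, in which $C'$ contains a parent of $C$. ∎

### A.4 Proof of Theorem 3

**Lemma 3 (Curvature restricts to sinks).** *Let $C$ be a sink as in (3). Put $r=y-F(z)$ and $P=\partial r/\partial x$. Wherever $H$ and $H_{CC}$ are invertible:*

*(a) $\mathcal K_\ell(x)S=\mathcal K_\nu(r)S$ for every symmetric $S$ supported on $C\times C$;*

*(b) $P(\mathcal K_\ell(x)S)P^\top=\mathcal K_\nu(r)(PSP^\top)$ for every symmetric $S$.*

*Proof.* Subscript $\nu$ marks objects computed from $\nu$ at $r$. Differentiating $H(u*u',w')=T(u,u',w')$ in the direction $w$ gives
$$Q(u,u';w,w')=H\big(\partial_w(u*u'),w'\big).\tag{5}$$
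By (3), for $t\in\mathbb R^C$ and any $w$,
$$H(t,w)=H_\nu(t,Pw).\tag{6}$$

Let $u,u'\in\mathbb R^C$. By Theorem 1, $u*u'\in\mathbb R^C$. Pairing it with vectors in $\mathbb R^C$ shows that it equals $u*_\nu u'$, which depends on $x$ only through $r$. The chain rule, (5) and (6) now give
$$Q(u,u';w,w')=Q_\nu(u,u';Pw,Pw').$$
Thus, for $S$ supported on $C\times C$ and any symmetric $S'$,
$$Q(S,S')=Q_\nu(S,PS'P^\top),\qquad \langle S,S'\rangle=\langle S,PS'P^\top\rangle_\nu .$$
It follows that $\langle\mathcal K_\ell S,S'\rangle=\langle\mathcal K_\nu S,S'\rangle$, which is (a). By symmetry of $Q$, it also follows that
$$\langle S,P(\mathcal K_\ell S')P^\top\rangle_\nu=\langle S,\mathcal K_\nu(PS'P^\top)\rangle_\nu,$$
which is (b). ∎

By Theorem 2, it suffices to exclude a reversible cluster $C$. Suppose one exists, and work with the density of the corresponding vector $X_A$. Then $C$ and $C'$ are disjoint sinks, and the mechanism of $C$ depends on $x_{C'}$. Let $\nu,\mu$ be their noise log-densities and $r(x),r'(x)$ their residuals.

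*Case (R).* Choose $x_0\in\Omega$ and $u\in\mathbb R^{C'}$ with $P(x_0)u\ne0$. The Jacobian of
$$\big(\nabla\nu(r(x)),\nabla\mu(r'(x))\big)=\nabla_{C\cup C'}\ell(x)$$
has full row rank at $x_0$, since it contains an invertible principal submatrix of $H$. Hence $x\mapsto(r(x),r'(x))$ is a submersion at $x_0$. Every $r$ near $r(x_0)$ is therefore attained at some $x\in\Omega$ with $r'(x)=r'(x_0)$ and $w:=P(x)u\neq0$.

Let $\chi$ be the characteristic polynomial of $\mathcal K_\mu(r'(x_0))$. At each such $x$, Lemma 3(a) for $C'$ and the Cayley–Hamilton theorem give $\chi(\mathcal K_\ell(x))(uu^\top)=0$. Lemma 3(b) for $C$ then gives
$$\chi(\mathcal K_\nu(r))(ww^\top)=0 .$$
Since $\chi$ does not depend on $r$, the noise is flexible, a contradiction.

*Case (G).* Write $c=x_C$ and $b=x_{C'}$. Fix the other variables so that the mechanism $F(b)$ of $C$ is nonconstant. The two sink representations give
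$$\xi(b)-\frac{(c-F(b))^2}{2\sigma^2}=\eta(c)+\mu(b-M(c)),$$
where $M$ is the mechanism of $C'$. In particular, $\mu$ has polynomial growth. Put $u=M'(0)$ and $v=M''(0)$. Applying $\nabla_b\partial_c$ and $\partial_c^2$ at $c=0$ gives
$$\nabla F(b)=-\sigma^2\,\nabla^2\mu(b-M(0))\,u,\qquad \partial_u^2\mu-\partial_v\mu=k,\tag{7}$$
for a constant $k$. The first identity shows that $u\ne0$.

Suppose $v=\lambda u$. Then $g(s)=\mu(su)$ solves $g''-\lambda g'=k$. If $\lambda\ne0$, then $g$ is an affine function plus a multiple of $e^{\lambda s}$, and polynomial growth makes it affine. This is impossible because $g\to-\infty$ in both directions. So $\lambda=0$, and for the same reason $k\ne0$. By (7), $\partial_uF=-\sigma^2k$, contradicting (G).

Suppose instead that $u,v$ are linearly independent, and put $g(s,t)=\mu(su+tv)$. Then $\theta=g+kt$ solves $\theta_t=\theta_{ss}$ on $\mathbb R^2$ and has polynomial growth. Its Fourier transform is supported at the origin, so $\theta$ is a polynomial.

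Give $s$ weight one and $t$ weight two. Suppose $\theta$ has weighted degree $m\ge3$, with top homogeneous part $\theta_m$. Then $\theta_m$ solves the heat equation and vanishes at the origin. Since $g$ is bounded above,
$$\theta_m(s,t)=\lim_{\rho\to\infty}\rho^{-m}g(\rho s,\rho^2t)\le0 .$$
The strong maximum principle gives $\theta_m=0$ for $t\le0$. So the polynomial $\theta_m$ is zero, a contradiction. Hence $g$ has weighted degree at most two and is affine in $t$. This contradicts $g\to-\infty$ at infinity. ∎

### A.5 Proofs of Proposition 1 and Corollary 1

*Proof of Proposition 1.* (a) If a scalar $\nu$ is flexible, then $\mathcal K_\nu$ takes finitely many values on an interval, so it equals a constant $\kappa$ there. If $\nu$ is not full, then $\nu'''/\nu''$ is constant, and the same holds with $\kappa=0$. Integrating twice, the score $s=\nu'$ satisfies
$$s'=\tfrac{\kappa}{2}s^2+bs+c .$$
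By analyticity this holds on all of $\mathbb R$, and $s$ is nonconstant.

If $\kappa=b=0$, the law is Gaussian. If $\kappa=0\neq b$, then $s(r)=\alpha+\beta e^{br}$, and integrability gives a log-gamma law. If $\kappa\ne0$, a nonconstant solution avoids blow-up only by running between two real roots of the quadratic. Then $s(r)=\alpha+\beta\tanh(\gamma r+\delta)$, and integrability gives a logit-beta law.

(b) Flexibility gives $\det\chi(\mathcal K_\nu(r))=0$ on an open set. Factor $\chi$ over $\mathbb C$ and clear powers of $\det H_\nu$. By analyticity, some root $\lambda$ satisfies $\det(\mathcal K_\nu(r)-\lambda I)=0$ wherever $\mathcal K_\nu$ is defined. So the spectra at any two points meet.

(c) All the definitions are invariant under linear changes of coordinates. In an independent concatenation, each block is a sink whose map $P$ is the coordinate projection. By Lemma 3(b), $\chi(\mathcal K_\nu(r))(ww^\top)=0$ implies $\chi(\mathcal K_{\nu_i}(r_i))(w_iw_i^\top)=0$ for every block $i$. In any open box, rigidity lets us choose each $r_i$ so that this forces $w_i=0$.

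(d) The resultant of the characteristic polynomials of $\mathcal K_\nu$ at the first two points is a rational function of the derivatives. To see that it is nonzero, take $H_\nu=-I$ and $T_\nu=0$ at both points. Take the fourth derivative to be zero at the first point and $\sum_iw_i^{\otimes4}$ at the second, where the $w_iw_i^\top$ span the symmetric matrices. Then $\mathcal K_\nu$ is zero at the first point and positive definite at the second. By (b), rigidity holds for almost every choice.

For fullness, fix invertible Hessians $H_1,\dots,H_{2m}$. Failure gives unit vectors $w,\lambda$ for which the $2m$ numbers $T_i(w,w,H_i^{-1}\lambda)$ coincide. Each number is a nonzero linear functional of its own tensor $T_i$. For fixed $(w,\lambda)$, the equalities therefore define a subspace of codimension $2m-1$. The pairs $(w,\lambda)$ form a manifold of dimension $2m-2$, so the union of these subspaces is null. ∎

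*Proof of Corollary 1.* Fix a cluster $\pi$ and put $W=I-B_{\pi\pi}$. Its mechanism is $W^{-1}f_\pi$, which depends on the same variables as $f_\pi$. So the cluster DAG is the condensation of $G^+$. The noise $N=W^{-1}\varepsilon_\pi$ is rigid by Proposition 1(c). By Theorem 3, it remains to show that $N$ is irreducible.

Let $C$ be a nonempty sink of $N$. By Theorem 1 and linear invariance, $U=W\mathbb R^C$ is closed under the product of $\varepsilon_\pi$. This product acts block by block. Suppose $w\in U$ has a nonzero component in a block $J$. Vary the evaluation point in that block only. The differences of the resulting values of $w*w$ lie in $U$, and by fullness they span $\mathbb R^J$. Hence $U=\mathbb R^L$ for a union $L$ of blocks.

Since $W$ has unit diagonal, $C\subseteq L$, and comparing dimensions gives $C=L$. Thus $C$ is a union of blocks and $B_{ja}=0$ for $a\in C$, $j\in\pi\setminus C$. No edge of $G^+$ runs from $C$ to $\pi\setminus C$, so strong connectivity gives $C=\pi$. ∎

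### A.6 Proof of Theorem 4

Consider all sets $A$ with regular marginals. The associated functions $\det H$, $H_{aj}$ and $(\det H)\Gamma^j_{ab}$ are analytic and finite in number. Almost every $x$ avoids the zero sets of those that are not identically zero. For such $x$, each test in the algorithm correctly decides whether a function vanishes identically.

By Theorem 1, $C_v$ is the smallest sink containing $v$, so step 3 selects a minimal sink. Its noise is irreducible by Lemma 2(a), and the remaining marginal is regular by Lemma 1. Since $H_{Cj}=-\nabla^2\nu\,\partial_jF$ and $\nabla^2\nu$ is invertible almost everywhere, step 4 gives exactly the parents. The output is therefore a finest model.

Computing $\Gamma$ costs $O(d^4)$. Each closure inspects every triple $(a,b,j)$ at most once, so all $d$ closures cost $O(d^4)$. There are at most $d$ rounds.

For the sample version, use a smooth, compactly supported radial kernel with bandwidth $h=n^{-1/(d+8)}$. For a regular marginal, the estimates of $p_A$ and its derivatives up to order three at $x_A$ have bias $O(h)$ and variance $O(n^{-1}h^{-d-6})=O(h^2)$. Near the true values, $H$ and $\Gamma$ are smooth functions of these quantities, so their errors are $O_P(h)$.

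Treat an estimated entry as zero when its magnitude is below $1/\log n$. With probability tending to one, all of the finitely many decisions on the population run are reproduced. Forming the estimates costs $O(nd^3)$ per round. ∎

### A.7 Proof of Theorem 5

The density of $X+Z$ is a Gaussian convolution, hence regular. We first show that $X$ and $X+Z$ have the same linear sinks. The coefficient matrix $L$ of a linear sink $C$ must be the least-squares coefficient, which is the same for both vectors. In the coordinates $(x_C-Lx_{V\setminus C},\,x_{V\setminus C})$, the characteristic function of $Z$ factorizes over the two blocks and never vanishes. So the characteristic function of $X+Z$ factorizes exactly when that of $X$ does.

By Theorem 1, the linear sinks of $X$ are therefore the sets with no outgoing edge in $\mathcal G(X)$.

An ordered partition is a linear model exactly when every suffix $\pi_i\cup\dots\cup\pi_k$ is a linear sink. In one direction, substitution writes the suffix as an affine function of the earlier clusters plus a linear function of $N_i,\dots,N_k$. In the other, the $\pi_i$-coordinates of the suffix's residual are independent of the earlier clusters. This proves the characterization of linear models, and the statements about partitions follow.

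Finally, let $WX=\varepsilon$ be a LiNG model with at most one Gaussian noise, where $W=I-B$ has unit diagonal. Then $W(X+Z)$ also has independent coordinates, at most one of them Gaussian. Its product is
$$(u*w)_k=\gamma_ku_kw_k,\qquad \gamma_k=\nu_k'''/\nu_k'',$$
and $\gamma_k\not\equiv0$ for every non-Gaussian coordinate. A subspace that is an ideal at every point and contains $u$ must contain $u_ke_k$ for each such $k$, and hence also for the remaining coordinate. So these ideals are exactly the coordinate subspaces.

Thus $C$ is a linear sink if and only if $W\mathbb R^C$ is a coordinate subspace. Because $W$ has unit diagonal, this means $W\mathbb R^C=\mathbb R^C$, that is, no edge of $G$ leaves $C$. The graphs $G$ and $\mathcal G(X)$ have the same sets without outgoing edges, and hence the same reachability relation. ∎
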